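\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\new}{\text{\reflectbox{\textsf{N}}}}
\newcommand{\NEW}[2]{\new #1{:}#2.\,}
\newcommand{\ABS}[2]{\langle #1{:}#2\rangle}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\SB}[1]{[\![#1]\!]}
\newcommand{\enc}[1]{\ulcorner #1\urcorner}
\newcommand{\hs}[1]{\lfloor #1\rfloor}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cst}[1]{\mathsf{#1}}
\newcommand{\DN}{\textsf{DN}}
\newcommand{\DNTT}{\ensuremath{\lambda^{\Pi\new}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\At}{\mathbb{A}}
\newcommand{\U}{\cst{U}}
\newcommand{\Nm}{\cst{Nm}}
\newcommand{\Id}{\cst{Id}}
\newcommand{\Sort}{\cst{Sort}}
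\newcommand{\Atom}{\cst{Atom}}
\newcommand{\Exp}{\cst{Exp}}
\newcommand{\Var}{\cst{Var}}
\newcommand{\leaf}{\cst{leaf}}
\newcommand{\node}{\cst{node}}
\newcommand{\refl}{\cst{refl}}
\newcommand{\pf}{\cst{pf}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\sort}{\mathrm{sort}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}

\title{A nominal type theory with dependent name types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Nominal techniques usually draw names from sorts fixed in advance. To treat a hypothesis as a name, the sort of a name must be able to mention other names. Cheney left open what such names mean and how to type-check them. Assuming inaccessible cardinals, we construct a Fraenkel--Mostowski universe, with least supports and name abstraction, in which every small object is the sort of infinitely many atoms. It models a predicative type theory with first-class name types, name comparison, locally scoped names, and induction over syntax and derivations with binders. The theory has $\beta$-conversion but no $\eta$-rules. We prove normalization, canonical forms and decidability of type checking. When object contexts are represented by contexts of names, the definable judgments are exactly the recursively enumerable ones closed under weakening, exchange and renaming. In particular, every LF signature is adequately represented, with LF function types corresponding to name-abstraction types.
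\end{abstract}

\section{Introduction}

Nominal abstract syntax~\cite{gp,pittsbook} represents an object variable by an atom and a binder by a name abstraction. Atoms can be compared, and binders do not obstruct structural induction. The higher-order abstract syntax of LF~\cite{hhp} has a different advantage. It binds typing assumptions and logical hypotheses by the same mechanism as variables, and their types may depend on earlier variables.

Cheney's calculus \DNTT~\cite{cheney} adds names and name abstraction to LF, but its name types are constants. He observes that hypotheses could be bound by name abstraction if name types were allowed to depend on terms, and he identifies two obstacles~\cite[\S6.2]{cheney}. The first is semantic: nominal sets have no atoms whose sorts contain data or other atoms. The second is syntactic: removing a name from a context must also remove whatever depends on it. He further notes that \DNTT{} cannot define some simple functions out of abstraction types, and he leaves the metatheory of recursion and local names to future work.

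In this article we overcome both obstacles and determine which judgments the resulting theory can express. We call the theory \DN. It extends Martin-L\"of type theory with a type $\Nm\,s$ of names for every \emph{sort} $s$. A sort is an arbitrary tagged element of an arbitrary type in the lowest universe.

\paragraph{Example}
Let $\iota$ be a sort of object variables, and let $\hs\phi$ be the sort of hypotheses of a formula $\phi$. Natural deduction has rules such as
\[
\begin{array}{l}
\cst{hyp}:\Nm\hs\phi\to\pf\,\phi,\qquad
\cst{impI}:(\NEW h{\hs\phi}\pf\,\psi)\to\pf(\phi\supset\psi),\smallskip\\
\cst{allI}:(\NEW a\iota\pf(P@a))\to\pf(\forall P).
\end{array}
\]
As in LF, no object context is mentioned. Unlike in LF, $\pf$ occurs only positively, it has an induction principle, and hypotheses can be compared. A hypothesis $h$ about $a$ has a sort that mentions $a$, so $a$ cannot be abstracted from a proof in which $h$ is free. This is the eigenvariable condition. Ordinary nominal sets cannot enforce it, because swapping $a$ with $b$ turns $h$ into a hypothesis about $b$.

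\paragraph{Contributions}
We prove the following.
\begin{enumerate}
\item \emph{Semantics.} Given an inaccessible cardinal $\kappa$, there is a permutation model in which every object hereditarily of size less than $\kappa$ is a sort of atoms. It has least supports and name abstraction (Section~\ref{sec:atoms}). Given $\omega$ inaccessibles, it interprets \DN{} (Theorem~\ref{thm:sound}).
\item \emph{Metatheory.} \DN{} has subject reduction, weak normalization, decidable type checking, and canonical forms in contexts of names (Theorems~\ref{thm:sr}, \ref{thm:dec} and~\ref{thm:can}).
\item \emph{Expressive completeness.} A judgment on syntax with dependently sorted variables is definable if and only if it is recursively enumerable and closed under weakening, exchange and renaming. Every primitive recursive operation on such syntax that commutes with these three rules is definable (Theorem~\ref{thm:complete}).
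\item \emph{Higher-order abstract syntax.} The canonical objects of any LF signature correspond bijectively to normal terms of \DN{} and to suitably supported elements of the model. LF's $\Pi$ corresponds to $\new$ (Corollary~\ref{cor:lf}).
\end{enumerate}
Conversion in \DN{} has no $\eta$-rules, and in this respect it is weaker than that of \DNTT; extensionality of name abstraction holds propositionally. The bijections in (4) are statements about \DN{} and its model. We do not prove them inside \DN.

\paragraph{Outline}
Section~\ref{sec:related} reviews related work, and Section~\ref{sec:theory} defines \DN. Section~\ref{sec:atoms} develops dependently sorted atoms. Section~\ref{sec:meta} uses them twice, for normalization and for the model. Section~\ref{sec:adequacy} treats adequacy and expressiveness, and Section~\ref{sec:ex} treats rules with hypothetical premises. Section~\ref{sec:comp} compares \DN{} with other approaches, and Section~\ref{sec:concl} concludes.

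\section{Related work}\label{sec:related}

The type theories of Sch\"opp and Stark~\cite{ss} and of Pitts, Matthiesen and Derikx~\cite{pmd} are based on ordinary nominal sets. Bayeh, Fu and Selinger~\cite{bfs} study the structure of the slices of that category. Van Muylder, Nuyts and Devriese~\cite{vnd} obtain nominal features from nullary parametricity. In none of these does the sort of a name depend on other names. We take the bunched contexts and the concretion rule from Cheney, and our name eliminator is a dependently typed form of his $\mathit{cond}$.

Two earlier calculi have richer sorts. In the Calculus of Nominal Inductive Constructions~\cite{westbrook,wsa}, names carry types of the ambient calculus, and Westbrook proves $\beta$-normalization by translation into the Calculus of Inductive Constructions. So typed names, and normalization in their presence, are not new in themselves. We know of no permutation model of that calculus and no characterization of what it defines. Fern\'andez, Pagano, Szasz and Tasistro~\cite{fpst} give dependently sorted nominal signatures in which hypotheses are atoms. Their system is first-order and its judgments concern ground terms. They propose a Martin-L\"of-style extension with computation as a further goal.

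Our set-theoretic constructions generalize those of Gabbay and Pitts~\cite{gp}. Nominal sets over structured atoms are studied by Boja\'nczyk, Klin and Lasota~\cite{bkl}. Atoms generated recursively from earlier atoms occur in permutation models of Halbeisen and Shelah~\cite{hs}. Variables labelled by their types are used by Geuvers et al.~\cite{gkmw} to eliminate contexts from pure type systems. Our normalization proof combines that idea with an inductive definition of computable types in the manner of Allen~\cite{allen}.

Sch\"opp~\cite{schopp} gives a semantics for the simply typed generic quantifier $\nabla$. Delphin~\cite{delphin}, Beluga~\cite{beluga} and the framework of Licata, Zeilberger and Harper~\cite{lzh} compute over higher-order abstract syntax. They provide built-in support for substitution, whereas substitution in \DN{} is a defined function.

\section{Type theory with dependent name types}\label{sec:theory}

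We use variables $x,y$ and names $a,b,c$, and call both \emph{identifiers}. With $\cst c$ ranging over constants, the terms are
\[
M,N,A,B,s::=x\mid \cst c\mid\U_i\mid\Pi x{:}A.B\mid\lambda x{:}A.M\mid M\,N\mid a\mid\NEW asB\mid\ABS asM\mid M@a.
\]
Terms are identified up to renaming of bound identifiers. We write $\FI(M)$ for the free identifiers of $M$, and say that $M$ is \emph{over} $S$ if $\FI(M)\subseteq S$. A \emph{substitution} sends variables to terms and sends names injectively to names.

The ordinary constants are the type $\T:\U_0$ of ternary trees with constructors $\leaf$ and $\node$, the type former $\Sigma$ with $\cst{pair}$, the type former $\Id$ with $\refl$, and the dependent eliminators $\cst{rec}$, $\cst{split}$, $\cst J$ and Streicher's $\cst K$. They exist at all universe levels, which we suppress. They take their parameters as explicit arguments, and have the usual closed types and left-linear rules, such as $\cst{split}\,A\,B\,P\,f\,(\cst{pair}\,\_\,\_\,x\,y)\to f\,x\,y$. We write $(x,y)$ for a pair whose parameters are dictated by its type. We abbreviate
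\[
\begin{array}{c}
\cst{ff}=\node\,\leaf\,\leaf\,\leaf,\qquad \mathbf 1=\Id\,\T\,\leaf\,\leaf,\qquad\mathbf 0=\Id\,\T\,\leaf\,\cst{ff},\smallskip\\
\Sort=\Sigma k{:}\T.\,\Sigma X{:}\U_0.\,X,\qquad \Atom=\Sigma\,\Sort\,\Nm,\smallskip\\
\cst{Const}(s,A,m)=\Sigma x{:}A.\,\NEW as\Id\,A\,x\,(m@a).
\end{array}
\]

Figure~\ref{fig:const} gives the nominal constants and the remaining reduction rules. The constant $\cst{case}$ says that a name under a binder is either the bound name or independent of it. The constant $\cst{pure}$ says that trees contain no names. The constant $\cst{nu}$ is a form of Pitts's freshness theorem~\cite{pittsbook}: a name may be scoped locally, given a proof that its choice does not matter. An \emph{eliminator} is a constant that heads a reduction rule. Reduction is allowed in all positions, and $M\equiv N$ means that $M$ and $N$ have a common reduct.

\begin{figure}[tb]
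\[\small
\begin{array}{rcl}
\Nm&:&\Sort\to\U_0\\
\cst{eq}&:&\Pi s,t.\ \Nm\,s\to\Nm\,t\to\T\\
\cst{eqI}&:&\Pi s.\,\Pi x{:}\Nm\,s.\ \Id\,\T\,(\cst{eq}\,s\,s\,x\,x)\,\leaf\\
\cst{eqE}&:&\Pi s,t.\,\Pi x{:}\Nm\,s.\,\Pi y{:}\Nm\,t.\ \Id\,\T\,(\cst{eq}\,s\,t\,x\,y)\,\leaf\to\Id\,\Atom\,(s,x)\,(t,y)\\
\cst{case}&:&\Pi s.\,\Pi P{:}(\NEW as\Atom)\to\U_i.\ P(\ABS as(s,a))\to(\Pi y{:}\Atom.\,P(\ABS asy))\to\Pi m.\,P\,m\\
\cst{ext}&:&\Pi s.\,\Pi B{:}(\NEW as\U_i).\,\Pi m,m'{:}(\NEW asB@a).\\
&&\qquad(\NEW as\Id\,(B@a)\,(m@a)\,(m'@a))\to\Id\,(\NEW asB@a)\,m\,m'\\
\cst{pure}&:&\Pi s.\,\Pi m{:}(\NEW as\T).\ \cst{Const}(s,\T,m)\\
\cst{nu}&:&\Pi s.\,\Pi A{:}\U_i.\,\Pi m{:}(\NEW asA).\ (\NEW as\NEW bs\Id\,A\,(m@a)\,(m@b))\to\cst{Const}(s,A,m)
\end{array}
\]
\[\small
\begin{array}{rcll}
(\lambda x{:}A.M)\,N&\to&M[N/x]\\
(\ABS asM)@b&\to&M[b/a]\\
\cst{eq}\,s\,t\,a\,a&\to&\leaf\\
\cst{eq}\,s\,t\,a\,b&\to&\cst{ff}&(a\ne b)\\
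\cst{eqI}\,s\,a&\to&\refl\,\T\,\leaf\\
\cst{eqE}\,s\,t\,a\,b\,(\refl\,\_\,\_)&\to&\refl\,\Atom\,(s,a)&(a,b\text{ any names})\\
\cst{case}\,s\,P\,z\,f\,(\ABS a\_\cst{pair}\,\_\,\_\,\_\,a)&\to&z\\
\cst{case}\,s\,P\,z\,f\,(\ABS a\_Z)&\to&f\,Z&(a\notin\FI(Z))\\
\cst{ext}\,s\,B\,m\,m'\,(\ABS a\_\refl\,\_\,\_)&\to&\refl\,(\NEW asB@a)\,m&(m,m'\text{ of the form }\ABS a\_\_\,)\\
\cst{pure}\,s\,(\ABS a\_Z)&\to&(Z,\ABS as\refl\,\T\,Z)&(a\notin\FI(Z))\\
\cst{nu}\,s\,A\,(\ABS a\_Z)\,p&\to&(Z,\ABS as\refl\,A\,Z)&(a\notin\FI(Z))
\end{array}
\]
\caption{Nominal constants and reduction rules. In the types, $s,t:\Sort$.}\label{fig:const}
\end{figure}

\subsection{Scoping and confluence}

Name comparison is not stable under identifying names, so confluence needs a syntactic condition. Let $\Gamma$ be a list of identifiers, and regard the binders of a term as declared after $\Gamma$, in order of nesting. A term over $\Gamma$ is \emph{$\Gamma$-scoped} if, in each subterm $N@a$, neither $a$ nor any variable declared after $a$ is free in $N$. A term is \emph{scoped} if it is $\Gamma$-scoped for a list with all variables before all names. Every $\Gamma$-scoped term is scoped, and so are its subterms.

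\begin{lem}[Scoping]\label{lem:scope}
Let $M$ be $\Gamma$-scoped.
\begin{enumerate}
\item Let $\theta$ have $\Delta$-scoped values. Suppose that, whenever $x$ precedes $a$ and both are free in $M$, the term $\theta x$ contains neither $\theta a$ nor a variable declared after $\theta a$. Then $M[\theta]$ is $\Delta$-scoped.
\item If $M\to M'$, then $M'$ is $\Gamma$-scoped, $\FI(M')\subseteq\FI(M)$, and $M[\theta]\to M'[\theta]$ for every substitution $\theta$ on $\FI(M)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), consider a subterm $N@a$. If $a$ is free in $M$, then the identifiers free in $N$ are other names and earlier variables, and the hypothesis applies. If $a$ is bound, everything substituted is declared before it.

For (2), the two $\beta$-rules are instances of (1). In the second, scoping of the redex says that $b$ is not free in the body and that the free variables of the body precede $b$. The other contracta create concretions only at newly bound names, of terms whose identifiers are declared earlier. Substitutions preserve all side conditions.
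\end{proof}

\begin{lem}[Confluence]
Reduction is confluent on scoped terms.
\end{lem}
\begin{proof}
Let $\delta$ consist of the two rules for $\cst{eq}$, and $R$ of all the others. With one syntactic class for terms and one for names, $R$ is a left-linear pattern rewrite system. The condition $a\notin\FI(Z)$ is expressed by not applying the metavariable $Z$ to $a$. There are no critical pairs; in particular, the two patterns for $\cst{case}$ do not unify. Such systems are confluent~\cite{nipkow}. The relation $\delta$ is terminating and locally confluent.

Suppose that a scoped term has a $\delta$-step and an $R$-step. If the $R$-redex lies inside the $\delta$-redex, the $\delta$-step erases it. If the $\delta$-redex lies inside the $R$-redex, it lies in the instance of a metavariable, and contracting it leaves an $R$-redex. Its copies in the $R$-contractum are obtained by substituting for a variable or, by scoping, by an injective renaming. So they are $\delta$-redexes with the same contractum. In all cases the peak is closed by at most one $R$-step on one side and by $\delta$-steps on the other. Hence $R$ and $\delta$ commute, and the Hindley--Rosen lemma applies.
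\end{proof}

All terms considered from now on are scoped. Thus $\equiv$ is an equivalence relation, type formers are injective, and the normal form $\nf(M)$ is unique when it exists.

\subsection{Typing}

Contexts are given by $\Gamma::=\cdot\mid\Gamma,x{:}A\mid\Gamma\#a{:}s$. We call $A$ and $s$ the \emph{classifiers} of $x$ and $a$. A context is well formed if each $A$ has some type $\U_i$, and each $s$ has type $\Sort$, in the preceding part. Judgments presuppose well-formed contexts.

\begin{defi}[Restriction]
For a name $b$ of $\Gamma$, let $\Gamma/b$ be the least set that contains every identifier declared before $b$, and every name $c\ne b$ whose sort reduces to a term over $\Gamma/b$.
\end{defi}

These are the identifiers for which $b$ is known to be fresh. By confluence, $\Gamma/b$ is unchanged when classifiers are replaced by convertible ones. The typing rules are in Figure~\ref{fig:typing}. In every derivable judgment, the term and its type are $\Gamma$-scoped. All rules except conversion are syntax-directed, so the usual inversion properties hold, and types are unique up to $\equiv$.

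\begin{figure}[tb]
\[\small
\begin{array}{c}
\dfrac{x{:}A\in\Gamma}{\Gamma\vdash x:A}\qquad
\dfrac{a{:}s\in\Gamma}{\Gamma\vdash a:\Nm\,s}\qquad
\dfrac{\cst c\text{ has declared type }A}{\Gamma\vdash \cst c:A}\qquad
\dfrac{}{\Gamma\vdash\U_i:\U_{i+1}}\bigskip\\
\dfrac{\Gamma\vdash A:\U_i\quad\Gamma,x{:}A\vdash B:\U_j}{\Gamma\vdash\Pi x{:}A.B:\U_{\max(i,j)}}\qquad
\dfrac{\Gamma\vdash A:\U_i\quad\Gamma,x{:}A\vdash M:B}{\Gamma\vdash\lambda x{:}A.M:\Pi x{:}A.B}\bigskip\\
\dfrac{\Gamma\vdash M:\Pi x{:}A.B\quad\Gamma\vdash N:A}{\Gamma\vdash M\,N:B[N/x]}\qquad
\dfrac{\Gamma\vdash M:A\quad A\equiv B\quad B\text{ is $\Gamma$-scoped}}{\Gamma\vdash M:B}\bigskip\\
\dfrac{\Gamma\vdash s:\Sort\quad\Gamma\#a{:}s\vdash B:\U_i}{\Gamma\vdash\NEW asB:\U_i}\qquad
\dfrac{\Gamma\vdash s:\Sort\quad\Gamma\#a{:}s\vdash M:B}{\Gamma\vdash\ABS asM:\NEW asB}\bigskip\\
\dfrac{\Gamma\vdash M:\NEW asB\quad b{:}s'\in\Gamma\quad s\equiv s'\quad M\text{ and }\NEW asB\text{ are over }\Gamma/b}{\Gamma\vdash M@b:B[b/a]}
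\end{array}
\]
\caption{Typing rules of \DN}\label{fig:typing}
\end{figure}

Dependency must be read up to reduction. Let $\iota$ be a closed sort, and take the context $\#c{:}\iota\,\#b{:}(\lambda x{:}\Nm\,\iota.\,\iota)\,c$. The term $(\ABS a\iota((\ABS{a'}\iota a)@c))@b$ reduces to $(\ABS{a'}\iota b)@c$. A restriction that read dependencies off the sorts as written would accept the first term and reject the second.

One lemma gives all the structural rules. Call a set $S$ of identifiers of $\Gamma$ \emph{self-contained} if the classifier of each $z\in S$ reduces to a term $C_z$ over $S$. The set $\Gamma/b$ is an example. A substitution $\theta$ on $S$ is a \emph{morphism} to $\Delta$ if:
\begin{enumerate}
\item[(i)] $\Delta\vdash\theta x:C_x[\theta]$ for each variable $x\in S$, and $\theta a$ is declared in $\Delta$ with a sort convertible to $C_a[\theta]$ for each name $a\in S$;
\item[(ii)] $\theta z$ is over $\Delta/\theta a$ whenever $a,z\in S$ and $z\in\Gamma/a$.
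\end{enumerate}

\begin{lem}[General substitution]\label{lem:subst}
Let $\theta$ be such a morphism, and let $\Gamma\vdash M:A$ with $M$ over $S$. Then there is a $\Gamma$-scoped $A'\equiv A$ over $S$, and $\Delta\vdash M[\theta]:A'[\theta]$ for every such $A'$.
\end{lem}
\begin{proof}
By (ii) and Lemma~\ref{lem:scope}, $\theta$ takes $\Gamma$-scoped terms over $S$ to $\Delta$-scoped terms, and it preserves convertibility between them. So it suffices to treat one $A'$. We use induction on the derivation, first for morphisms that send variables to variables, which gives weakening, and then in general. Identifiers, constants and conversion are immediate.

At a binder, extend $S$ by the bound identifier, $\theta$ by the identity, and $\Delta$ by the image of the annotation. Condition (i) persists by weakening. A new variable belongs to no set $\Gamma/a$, so it gives no new instance of (ii). For a new name $c{:}s$, the instances with $a=c$ hold because all of $\Delta$ precedes $c$. If $c$ belongs to the extended $\Gamma/a$, then $s$ reduces to a term over $S\cap\Gamma/a$. Hence $s[\theta]$ reduces to a term over $\Delta/\theta a$, as required.

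For application and concretion, take a common reduct of the type in the first premise and the type given by induction. It is a $\Pi$- or $\new$-type over $S$. For concretion at $b$ it is also over $\Gamma/b$, so (ii) supplies the side condition in $\Delta$. Now reapply the rule.
\end{proof}

Weakening, strengthening, conversion of classifiers and substitution for a variable are instances. So is renaming: if $b{:}s'\in\Gamma$ and $s\equiv s'$ is over $\Gamma/b$, then $[b/a]$ is a morphism from $S=\Gamma/b\cup\{a\}$ in $\Gamma\#a{:}s$ to $\Gamma$. The only nontrivial instance of (ii) is that of a name $c\in\Gamma/b$ with $a\in(\Gamma\#a{:}s)/c$. In that case $s$ reduces to a term over $\Gamma/c$. By confluence so does $s'$, and therefore $b\in\Gamma/c$.

\begin{thm}[Subject reduction]\label{thm:sr}
If $\Gamma\vdash M:A$ and $M\to M'$, then $\Gamma\vdash M':A$.
\end{thm}
\begin{proof}
By induction on the derivation. A step in a subterm is handled by induction and conversion; the side condition on concretion persists because no free identifier is added. At the root, the $\beta$-rules follow from substitution and renaming. The ordinary eliminators, $\cst{eq}$ and $\cst{eqI}$ follow by inversion.
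\begin{itemize}
\item For $\cst{eqE}$, the type of $\refl$ gives $\cst{eq}\,s\,t\,a\,b\equiv\leaf$. Hence $a=b$ and $s\equiv t$.
\item For the first rule of $\cst{case}$, the annotation is convertible to $s$ and the parameters of the pair to $\Sort$ and $\Nm$. Its first component $t$ satisfies $\Nm\,t\equiv\Nm\,s$. So the last argument is convertible to $\ABS as(s,a)$.
\item For $\cst{ext}$, the bodies of $m$ and $m'$ are convertible, as are their annotations. So $m\equiv m'$.
\item For the three rules with $a\notin\FI(Z)$, strengthening types $Z$ in $\Gamma$, and $(\ABS asZ)@a\equiv Z$.\qedhere
\end{itemize}
\end{proof}

The conversion rule does not ask its target to be well formed. Nevertheless, every derivable type is convertible to a well-formed one, by induction on derivations. For application and concretion, take a common reduct as in Lemma~\ref{lem:subst}, note that it is well formed by Theorem~\ref{thm:sr}, invert, and substitute.

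\section{Dependently sorted atoms}\label{sec:atoms}

We work in ZFC, with atoms simulated by tagged sets. An \emph{object} is an atom or a well-founded set of objects. Permutations of atoms act on objects hereditarily.

\begin{defi}
A \emph{sorted system} is a set $\At$ of atoms, each having an ordinal \emph{level} $\ell(a)$ and a \emph{sort}, which is an object built from atoms of lower level. Let $G_\alpha$ be the group of level-preserving permutations $\pi$ of the atoms of level $<\alpha$ such that $\sort(\pi a)=\pi\,\sort(a)$. Define $G$ in the same way for all of $\At$. We require:
\begin{enumerate}
\item[(S1)] for each sort $s$, the set $\At_s$ of atoms of sort $s$ is countably infinite and lies in one level;
\item[(S2)] $G_\alpha$ permutes the sorts of the atoms of level $\alpha$, and each such sort is fixed by the pointwise stabilizer in $G_\alpha$ of some finite set.
\end{enumerate}
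\end{defi}

For $C\subseteq\At$, let $\Fix(C)$ be its pointwise stabilizer in $G$, and $C_{<\alpha}$ its part below level $\alpha$. The set $C$ \emph{supports} $x$ if $\Fix(C)$ fixes $x$.

Least supports in the usual sense need not exist, since each atom of sort $s$ supports $s$. We therefore restrict the supporting sets. A finite set $C$ is \emph{closed} if, for each $c\in C$, every $\pi\in G_{\ell(c)}$ that fixes $C_{<\ell(c)}$ pointwise fixes $\sort(c)$. Finite unions of closed sets are closed, and $C_{<\alpha}$ is closed if $C$ is. By induction on levels, every finite set is contained in a closed one.

\begin{lem}[Homogeneity]\label{lem:hom}
Let $C$ be closed.
\begin{enumerate}
\item Every $\pi\in G_\alpha$ that fixes $C_{<\alpha}$ pointwise extends to a member of $\Fix(C)$.
\item If $a,b\notin C$ have the same sort, then $\pi a=b$ for some $\pi\in\Fix(C)$.
\end{enumerate}
\end{lem}
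\begin{proof}
For (1), extend level by level, taking unions at limits. At each level choose bijections $\At_s\to\At_{\pi s}$, using the identity when $\pi s=s$. Since $C$ is closed, the sorts of its members are fixed, and hence so are its members. For (2), apply (1) to the transposition of $a$ and $b$, which belongs to $G_{\ell(a)+1}$.
\end{proof}

Let $x$ be built from atoms of level $<\alpha$. By (1), a closed $C$ supports $x$ if and only if $C_{<\alpha}$ does, and it does not matter whether we use $G$ or $G_\alpha$.

\begin{lem}[Least supports]\label{lem:supp}
If $C$ and $D$ are closed, then $C\cap D$ is closed and supports every object that both support.
\end{lem}
\begin{proof}
By induction on $|C|+|D|$. For $c\in C\cap D$, both $C_{<\ell(c)}$ and $D_{<\ell(c)}$ support $\sort(c)$. By induction their intersection is closed and supports it. So $C\cap D$ is closed.

Let $C$ and $D$ support $x$, and assume $C\not\subseteq D$. Choose $a\in C\setminus D$ of greatest level, with sort $s$, and put $C'=C\setminus\{a\}$. Then $C'$ is closed, because its members above the level of $a$ lie in the closed set $C\cap D$. Also $C'$ supports $s$. For any $b\in\At_s\setminus(C'\cup D)$, some member of $\Fix(C'\cup D)$ sends $a$ to $b$. It fixes $x$, so $C'\cup\{b\}$ supports $x$.

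Now let $\pi\in\Fix(C')$. Choose $b\in\At_s$ with $b,\pi b\notin C'\cup D$, and $\tau\in\Fix(C'\cup D)$ with $\tau\pi b=b$. Both $\tau\pi$ and $\tau$ fix $x$, so $\pi$ does. Thus $C'$ supports $x$, and we apply the induction hypothesis to $C'$ and $D$.
\end{proof}

Every finitely supported $x$ therefore has a least closed support $\supp(x)$. An atom is \emph{fresh} for $x$ if it lies outside $\supp(x)$. The operation $\supp$ is equivariant, equivariant operations do not enlarge supports, and the support of a pair is the union of the supports of its components. Homogeneity gives
\begin{equation}\label{eq:supp}
\supp(a)=\{a\}\cup\supp(\sort(a)).
\end{equation}
It also gives the \emph{some/any principle}: an equivariant relation between $x$ and an atom of sort $s$ holds for some atom fresh for $(x,s)$ if and only if it holds for all such atoms.

We say that $a$ \emph{can be bound in} $x$ if $E=\supp(a,x)\setminus\{a\}$ is closed. In that case let $\ab ax$ be the orbit of the pair $(a,x)$ under $\Fix(E)$. Suppose that $C$ is closed and supports $\sort(a)$, that $a\notin C$, and that $C\cup\{a\}$ supports $x$. Then $a$ can be bound in $x$, since $C\cup\{a\}$ is closed and so $E=\supp(a,x)\cap C$.

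\begin{lem}[Abstraction]\label{lem:abs}
Let $f=\ab ax$ with $a$ of sort $s$.
\begin{enumerate}
\item $f$ is a function with domain $\At_s\setminus E$ and $\supp(f)=E$. Moreover $f=\ab bf(b)$ for every $b$ in its domain.
\item Let $F$ be an abstraction of sort $s$ whose values are sets, and define
\[
\new F=\{\ab by\mid b\in\mathrm{dom}\,F,\ y\in F(b),\ b\text{ can be bound in }y\}.
\]
Let $C$ be a closed support of $F$ and $b\in\At_s\setminus C$. Evaluation at $b$ is a bijection from the members of $\new F$ supported by $C$ to the members of $F(b)$ supported by $C\cup\{b\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) A permutation that fixes $E$ and $a$ fixes $x$, so $f$ is a function. By \eqref{eq:supp}, $E$ supports $s$, and homogeneity gives the domain. Clearly $E$ supports $f$. Conversely, $f$ determines $s$, so $\supp(f)\cup\{a\}$ is closed. It supports $(a,f(a))$, whence $E\subseteq\supp(f)$. The last claim follows by applying a member of $\Fix(E)$.

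(2) Let $g=\ab cy\in\new F$ be supported by $C$. Both $b$ and $c$ are fresh for $(g,F)$, so $g(b)\in F(b)$ by the some/any principle. By (1) and the remark before the lemma, $y\mapsto\ab by$ is an inverse.
\end{proof}

Call an object \emph{hereditary} if it and all members of its transitive closure are finitely supported. It is \emph{$\kappa$-small} if its transitive closure has fewer than $\kappa$ members.

\begin{thm}[Universal system]\label{thm:univ}
For every inaccessible $\kappa$ there is a sorted system whose sorts are exactly its $\kappa$-small hereditary objects.
\end{thm}
\begin{proof}
We construct the levels $\alpha<\kappa$ by recursion. The lower levels determine $G_\alpha$. The sorts of level $\alpha$ are the objects of rank at most $\alpha$ over the lower levels that are hereditary under $G_\alpha$ and are not yet sorts. Adjoin countably infinitely many new atoms for each. The group $G_\alpha$ permutes the earlier sorts, and hence the new ones, so (S1) and (S2) hold.

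By inaccessibility, fewer than $\kappa$ atoms are added at each stage, and all sorts are $\kappa$-small. By Lemma~\ref{lem:hom}, being hereditary under $G_\alpha$ and under $G$ agree for objects over the levels below $\alpha$. Finally, by regularity, the rank of a $\kappa$-small object and the levels of its atoms are bounded below $\kappa$. So every $\kappa$-small hereditary object becomes a sort at some stage.
\end{proof}

\section{Normalization and canonical forms}\label{sec:meta}

\subsection{Computability}

A \emph{value} is a normal scoped term, possibly with free variables. We make the names themselves into a sorted system. The sorts of level $n<\omega$ are the values whose names have level $<n$ and which are not yet sorts. Here a term is coded as a finite object over its free names, and variables are not permuted. Every value is then a sort. Reduction is equivariant, and by homogeneity every name free in a value belongs to its support.

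A value is \emph{neutral} if it has a free variable and consists of a head followed by zero or more arguments and concretions, where the head is a variable or a fully applied eliminator. Applying a neutral value to a value, or concreting it at a fresh name, gives a neutral value.

For $i\le\omega$, by recursion on $i$, we inductively define the values $T$ that are \emph{computable types of level $i$}, together with sets $\CC(T)$ of values. Each $\CC(T)$ consists of the neutral values and those listed below.
\begin{itemize}
\item A neutral $T$ is computable, with no further members.
\item $\T$ is computable. The set $\CC(\T)$ is generated from $\leaf$ and the neutral values by $\node$.
\item $\Nm\,s$ is computable, with the members of $\At_s$.
\item $\Id\,A\,u\,v$ is computable, with the member $\refl\,A\,u$ if $u=v$.
\item $\U_j$ is computable if $j<i$. Its members are the computable types of level $j$.
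\item $\Pi x{:}A.B$ is computable if $A$ is, and $B_u=\nf(B[u/x])$ exists and is computable for all $u\in\CC(A)$. Its members are the values $f$ with $\nf(f\,u)\in\CC(B_u)$ for all such $u$.
\item $\Sigma\,A\,B$ is computable under the same condition, with $B_u=\nf(B\,u)$. Its members are the values $\cst{pair}\,A\,B\,u\,v$ with $u\in\CC(A)$ and $v\in\CC(B_u)$.
\item $T=\NEW asB$ is computable if $B[b/a]$ is computable for all $b\in\At_s$ fresh for $T$. Its members are the values $m=\ABS ast$ with $t[b/a]\in\CC(B[b/a])$ for all $b\in\At_s$ fresh for $(m,T)$.
\end{itemize}
At most one clause applies to any $T$. Hence $\CC(T)$ is uniquely determined and independent of the level, and computability persists at higher levels. The construction is equivariant, so one fresh $b$ suffices in the last clause. Write $M\Vdash A$ if $\nf(A)$ is a computable type of level $\omega$ and $\nf(M)\in\CC(\nf(A))$.

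An \emph{environment} $\sigma$ for $\Gamma$ assigns values to identifiers, subject to two conditions. For $x{:}A$ we require $\sigma x\Vdash A[\sigma]$. For $a{:}s$ we require $\sigma a$ to be a name of sort $\nf(s[\sigma])$ that is fresh for $\sigma z$ whenever $z$ precedes $a$. By Lemma~\ref{lem:scope}, $\sigma$ takes $\Gamma$-scoped terms to scoped terms.

\begin{lem}[Freshness]\label{lem:fresh}
If $z\in\Gamma/b$, then $\sigma b$ is fresh for $\sigma z$.
\end{lem}
\begin{proof}
By induction on the generation of $\Gamma/b$. If $z$ precedes $b$, this holds by definition. Otherwise $z$ is a name other than $b$, and its sort reduces to a term over identifiers already treated. By equivariance, $\sigma b$ is fresh for $\sort(\sigma z)$. Now use \eqref{eq:supp}.
\end{proof}

\begin{thm}[Fundamental theorem]\label{thm:fund}
If $\Gamma\vdash M:A$ and $\sigma$ is an environment for $\Gamma$, then $M[\sigma]\Vdash A[\sigma]$.
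\end{thm}
\begin{proof}
We use induction on the derivation, postponing the constants. Identifiers, universes, application and conversion follow from the definitions and confluence.

For $\Pi$ and $\lambda$, first extend $\sigma$ by a new variable, which is neutral. This shows that the terms under the binder have normal forms. Then extend $\sigma$ by an arbitrary computable argument. By confluence, the result is the normal form of the corresponding instance.

For $\new$ and name abstraction, choose $b$ of sort $\nf(s[\sigma])$ fresh for $\sigma$, and apply the induction hypothesis to $\sigma[a\mapsto b]$. Binding $b$ in the resulting normal forms gives the normal forms in the conclusion. These are supported by $\supp(\sigma)$, so $b$ is fresh for them, and one such $b$ suffices.

For $M@b$, the side condition and Lemma~\ref{lem:fresh} make $\sigma b$ fresh for the normal forms of $M[\sigma]$ and of its type. It has the required sort, so the clause for $\new$ applies.

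It remains to treat the constants. Order them so that the type of each mentions only earlier ones. By induction along this order, and the cases above, each declared type is computable. Type formers and constructors satisfy their clauses directly. Consider an eliminator fully applied to computable values. If this term is normal and has a free variable, it is neutral and hence computable. So two facts are needed: a variable-free instance is a redex, and the contractum of any instance is computable. Note that variable-free values are not neutral.

For $\cst{split}$, $\cst J$, $\cst K$, $\cst{eq}$ and $\cst{eqI}$, both facts are immediate from the clauses. For $\cst{rec}$, use induction on $\CC(\T)$. In the remaining cases $b,b'\in\At_s$ are distinct and fresh for all arguments.
\begin{itemize}
\item $\cst{eqE}$. Variable-free arguments match the rule. In a redex, the proof is a computable reflexivity, so the comparison yields $\leaf$. The two names are therefore equal, and so are their sorts.

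\item $\cst{case}$. A variable-free last argument has the form $m=\ABS ast$, where $t[b/a]=(r,c)$ and $c\in\At_r$. If $c=b$, the first rule applies. Otherwise $c$ is free in $m$, so $\supp(r)\subseteq\supp(c)\subseteq\supp(m)$. Then $b$ does not occur in $(r,c)$, and the second rule applies.

Whenever the first rule applies, $t[b/a]$ is a computable pair $(r,b)$. Hence $r=s$ and $m=\ABS as(s,a)$, so $z$ has the required type. Whenever the second applies, $Z=Z[b/a]\in\CC(\Atom)$, so $f\,Z$ has the required type.

\item $\cst{ext}$. Variable-free arguments match the rule. In a redex, the bodies of $m$ and $m'$ agree at $b$ and both annotations are $s$. Hence $m=m'$.

\item $\cst{pure}$ and $\cst{nu}$. A variable-free member of $\CC(\T)$ contains no name, so $\cst{pure}$ reduces. For $\cst{nu}$ with $m=\ABS ast$, a variable-free proof is a reflexivity at $b,b'$. Hence $t[b/a]=t[b'/a]$, so $a\notin\FI(t)$ and $\cst{nu}$ reduces. In either redex, $Z=Z[b/a]$ is computable and $\nf(m@b)=Z$. So the contractum is computable.\qedhere
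\end{itemize}
\end{proof}

\subsection{Decidability and canonical forms}

\begin{thm}[Normalization and decidability]\label{thm:dec}
If $\Gamma\vdash M:A$, then $M$ and $A$ have normal forms. Given $\Gamma$, $A$ and $M$, it is decidable whether $\Gamma$ is well formed, $A$ has some type $\U_i$, and $\Gamma\vdash M:A$.
\end{thm}
\begin{proof}
By induction on $\Gamma$ and Theorem~\ref{thm:fund}, there is an environment that sends each variable to itself and each name to a fresh name of the appropriate sort. It is an injective renaming, so the first claim follows.

Normal forms of well-typed terms and of their types can therefore be found by breadth-first search, and they decide convertibility. A normalizing term is convertible to a term over $S$ exactly when its normal form is over $S$. Hence $\Gamma/b$ is computable, and the side condition on concretion can be tested on the normal form of the type. Since types are unique, we can infer them by recursion on terms, checking each annotation before extending the context.
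\end{proof}

A \emph{name context} is one that declares no variables. For a well-formed type $A$, let $\Tm(\Gamma,A)$ be the set of normal terms of type $A$ in $\Gamma$. It is in bijection with the terms of type $A$ modulo conversion.

\begin{thm}[Canonical forms]\label{thm:can}
Let $\Gamma$ be a name context. Then $\Tm(\Gamma,\T)$ is the set of closed trees, and $\Tm(\Gamma,\Nm\,s)$ is the set of names of $\Gamma$ with sort convertible to $s$. The set $\Tm(\Gamma,\Id\,A\,u\,v)$ has one member if $u\equiv v$, and none otherwise. Pairing and abstraction give bijections
\[
\Tm(\Gamma,\Sigma\,A\,B)\cong\coprod_{u\in\Tm(\Gamma,A)}\Tm(\Gamma,B\,u),\qquad
\Tm(\Gamma,\NEW asB)\cong\Tm(\Gamma\#a{:}s,B).
\]
\end{thm}
\begin{proof}
Use the environment of the previous proof. A member of one of these sets is computable and variable-free. So it is an introduction form whose parameters are the normal forms of those of its type. Its components are well typed by inversion. Conversely, apply the introduction rules and subject reduction.
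\end{proof}

In particular, $\mathbf 0$ is not inhabited in any name context.

\subsection{Soundness of the permutation model}

Let $\kappa_0<\kappa_1<\cdots$ be inaccessible, and take the system of Theorem~\ref{thm:univ} for $\kappa_0$. Let $\SB{\U_i}$ be the set of $\kappa_i$-small hereditary sets. By inaccessibility it belongs to $\SB{\U_{i+1}}$, and it is closed under $\new$, dependent sums, and sets of finitely supported dependent functions.

Interpret $\T$ as the set of finite trees, $\Sigma$ by dependent sums, and $\Id\,A\,x\,y$ as $\{\emptyset\mid x=y\}$. The ordinary eliminators have their usual meanings. Every member $s$ of $\SB\Sort$ is $\kappa_0$-small and hereditary, so it is a sort. We can thus interpret $\Nm\,s$ as $\At_s$. Let $\cst{eq}$ test equality of atoms, which validates $\cst{eqI}$ and $\cst{eqE}$. The other constants are justified as follows.
\begin{itemize}
\item $\cst{ext}$: abstractions that agree at one atom are equal, by Lemma~\ref{lem:abs}.
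\item $\cst{nu}$: suppose that $m(a)=m(b)$ for distinct $a,b$ fresh for $m$. This element is supported by $\supp(m)\cup\{a\}$ and by $\supp(m)\cup\{b\}$. By Lemma~\ref{lem:supp} it is supported by $\supp(m)$, so $m$ is constant. We return its value.
\item $\cst{pure}$: trees have empty support, so again $m$ is constant.
\item $\cst{case}$: let $m=\ab b(r,c)$, where $c\in\At_r$. If $c=b$, then $r=s$ and we return $z$. Otherwise $c$ belongs to the closed set $\supp(m)$, which then supports $(r,c)$. So $m$ is constant with value $(r,c)$, and we return $f(r,c)$.
\end{itemize}
Each constant thereby denotes an equivariant element of its type.

A \emph{valuation} $\rho$ sends finitely many variables to hereditary objects, and finitely many names injectively to atoms. We define a partial interpretation $\SB M\rho$ of scoped terms. A clause is defined only if all its ingredients are.
\begin{itemize}
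\item Identifiers are interpreted by $\rho$. A $\lambda$-term denotes a function on the denotation of its annotation. A $\Pi$-type denotes the set of finitely supported dependent functions. An application is defined when the argument lies in the domain of the function.
\item $\SB{\ABS asM}\rho=\ab b\SB M\rho[a\mapsto b]$, for an atom $b$ of sort $\SB s\rho$ fresh for $\rho$. Also $\SB{\NEW asB}\rho=\new\SB{\ABS asB}\rho$.
\item $\SB{M@a}\rho=(\SB M\rho)(\rho a)$, provided that $\rho a$ lies in the domain and is fresh for $\rho z$ for all $z\in\FI(M)$.
\end{itemize}
A simultaneous induction shows that the interpretation is equivariant and depends only on $\rho$ restricted to $\FI(M)$. Consequently $b$ can be bound in the second clause, and by homogeneity its choice is immaterial.

\begin{lem}\label{lem:red}
\begin{enumerate}
\item If $\lambda x{:}A.M$ is scoped and $\SB M\rho[x\mapsto\SB N\rho]$ is defined, then it equals $\SB{M[N/x]}\rho$.
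\item If $M\to M'$ and $\SB M\rho$ is defined, then it equals $\SB{M'}\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is by induction on $M$. The only issue is the proviso for a subterm $M_0@a$ with $x$ free in $M_0$. By scoping, $a$ is bound inside $M$. Its atom can therefore be chosen fresh for the values of the identifiers of $N$.

For (2), steps in subterms are immediate, since they add no free identifiers. Ordinary $\beta$ follows from (1). For $(\ABS asM)@b$, the proviso says that $\rho b$ may serve as the fresh atom in the interpretation of the abstraction. In the remaining rules, definedness puts the arguments in the types prescribed for the eliminator. Hence the contractum is defined, and it agrees with the descriptions above. Here distinct names denote distinct atoms, and $\ABS asZ$ denotes a constant function when $a\notin\FI(Z)$.
\end{proof}

Write $\rho\models\Gamma$ if $\rho x\in\SB A\rho$ for each $x{:}A$ and if, for each $a{:}s$, the atom $\rho a$ has sort $\SB s\rho\in\SB\Sort$ and is fresh for the values of the preceding identifiers.

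\begin{thm}[Soundness]\label{thm:sound}
Assume $\omega$ inaccessible cardinals. If $\Gamma\vdash M:A$ and $\rho\models\Gamma$, then $\SB M\rho$ and $\SB{\nf(A)}\rho$ are defined, and the first belongs to the second. Convertible well-typed terms have the same denotation.
\end{thm}
\begin{proof}
By induction on the derivation. Conversion does not change $\nf(A)$. Identifiers, constants, and the rules for universes and $\Pi$ follow from Lemma~\ref{lem:red} and the closure properties above. The rules for $\new$ and abstraction follow from Lemma~\ref{lem:abs}(2), with $C=\supp(\rho)$.

For $M@b$, the proof of Lemma~\ref{lem:fresh} applies again, using Lemma~\ref{lem:red}(2) for the sorts. So $\rho b$ lies outside the support $C$ of $\rho$ restricted to $\Gamma/b$. This gives the proviso. The normal form $\NEW asB$ of the type of $M$ is over $\Gamma/b$, so $C$ supports both $\SB M\rho$ and $F=\SB{\ABS asB}\rho$. By Lemma~\ref{lem:abs}(2), $(\SB M\rho)(\rho b)\in F(\rho b)=\SB{B[b/a]}\rho$. The last claim is Lemma~\ref{lem:red}(2).
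\end{proof}

\section{Adequacy}\label{sec:adequacy}

We use a universal object language, with expressions taken up to $\alpha$-equivalence:
\[
e::=x\mid\bullet\mid e\cdot e\mid[x{:}e]e.
\]
An \emph{object context} $\Phi$ is a list $x_1{:}e_1,\dots,x_n{:}e_n$ in which each $e_i$ is over the earlier variables. The syntax of a dependently typed language, such as LF, embeds in this one by using distinct variable-free expressions as tags.

\subsection{Encoding expressions}

In the encoding, the sort of a name will itself be an expression. We obtain this by recursion on \emph{shapes}, where the shape of a variable records the shape of its sort. Fix three distinct closed trees $0,1,2$. Using $\cst{rec}$, define $E:\T\to\U_0$ by
\[
\begin{array}{ll}
E\,\leaf=\mathbf 1,&E(\node\,1\,k\,l)=\Sigma u{:}E\,k.\,\NEW a{\dn(k,u)}E\,l,\\
E(\node\,0\,k\,l)=E\,k\times E\,l,\qquad&E(\node\,2\,k\,\leaf)=\Sigma u{:}E\,k.\,\Nm\,\dn(k,u),
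\end{array}
\]
and by $\mathbf 0$ at all other trees. Here $\dn(k,u)$ is the sort $(k,(E\,k,u))$. Put $\Exp=\Sigma k{:}\T.\,E\,k$, and extend $\dn$ to a function $\Exp\to\Sort$ by $\cst{split}$.

\begin{lem}[Extraction]\label{lem:out}
If $\Gamma\#a{:}s,l{:}\T\vdash Y:\U_0$, there is a term
\[
\cst{out}:(\NEW as\Sigma l{:}\T.\,Y)\to\Sigma l{:}\T.\,\NEW asY
\]
such that $\cst{out}(\ABS as(l,y))\equiv(l,\ABS asy)$ whenever $a\notin\FI(l)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:subst}, $Y$ is also well formed in $\Gamma,l{:}\T\#a{:}s$. Given $m$, apply $\cst{pure}$ to $\ABS as\cst{fst}(m@a)$, obtaining $(l,p)$. Return $l$ together with the abstraction over $a$ of $\cst{snd}(m@a)$, transported backwards along $p@a$. On the displayed argument, $p@a$ reduces to a reflexivity.
\end{proof}

The four clauses of $E$ now give constructors
\[
\begin{array}{ll}
\cst{nil}:\Exp,&\cst{bind}:\Pi A{:}\Exp.\,(\NEW a{\dn A}\Exp)\to\Exp,\\
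\cst{cons}:\Exp\to\Exp\to\Exp,\qquad&\cst{var}:\Pi A{:}\Exp.\,\Nm\,\dn A\to\Exp,
\end{array}
\]
where $\cst{bind}$ uses $\cst{out}$ to obtain the shape of the body.

The induction principle for these constructors is derivable. Its two nominal premises are
\[
P\,A\to\Pi x.\,P(\cst{var}\,A\,x),\qquad P\,A\to(\NEW a{\dn A}P(m@a))\to P(\cst{bind}\,A\,m).
\]
To derive it, prove $\Pi u{:}E\,k.\,P(k,u)$ by $\cst{rec}$ on $k$. In the binder case we are given $(u,n)$, and we put $m=\ab a(l,n@a)$. The hypothesis for $l$ gives $\new a.\,P(m@a)$. By Lemma~\ref{lem:out}, $\cst{bind}\,(k,u)\,m\equiv(\node\,1\,k\,l,(u,\ab an@a))$. Finally, $\cst{ext}$ identifies $\ab an@a$ with $n$. This last proof reduces to a reflexivity when $n$ is an abstraction, so the recursor computes as expected on the encodings below. The other cases use only the ordinary eliminators.

Object variables are encoded as names. Let $\enc\Phi$ be the name context that declares $x_i{:}\dn\enc{e_i}$, and put
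\[
\enc\bullet=\cst{nil},\quad\enc{e\cdot e'}=\cst{cons}\enc e\enc{e'},\quad\enc x=\cst{var}\enc{\Phi(x)}\,x,\quad\enc{[x{:}e]e'}=\cst{bind}\enc e\,(\ABS x{\dn\enc e}\enc{e'}).
\]

\begin{thm}[Adequacy of encoding]\label{thm:enc}
The map $e\mapsto\nf(\enc e)$ is a bijection from the expressions over $\Phi$ to $\Tm(\enc\Phi,\Exp)$. If $\rho\models\enc\Phi$, then $e\mapsto\SB{\enc e}\rho$ is a bijection onto the members of $\SB\Exp$ supported by the range of $\rho$. Every member of $\SB\Exp$ arises in this way for some $\Phi$ and $\rho$.
\end{thm}
\begin{proof}
Each $\enc e$ reduces to a pair whose first component is a closed tree, the shape of $e$. By induction on $k$, for all $\Phi$, we show that the expressions of shape $k$ correspond to $\Tm(\enc\Phi,E\,k)$. Each case is read off Theorem~\ref{thm:can}. In the binder case, the first component encodes a unique $e$ by induction. The second is then a member of $\Tm(\enc{\Phi,x{:}e},E\,l)$, to which induction applies. In the variable case, the members are the pairs $(u,x)$ in which $x$ is declared with sort $\dn(k,u)$. These correspond to the variables $x$ for which $\Phi(x)$ has shape $k$.

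The range of $\rho$ is closed, and the elements that it supports satisfy the same decompositions. For $\new$ this is Lemma~\ref{lem:abs}(2), and for $\Nm$ it is \eqref{eq:supp}. So the same induction proves the second claim.

By induction on shapes, every atom in the support of a member of $\SB\Exp$ has sort $\dn A$ for some $A\in\SB\Exp$. List such a support in order of level. Each $A$ is supported by the earlier atoms, so by the second claim it is an encoding over the context built so far. This constructs $\Phi$ and $\rho$.
\end{proof}

\subsection{Expressive completeness}

An \emph{embedding} $\theta:\Phi\to\Psi$ is an injection of variables with $\Psi(\theta x)=\Phi(x)[\theta]$. Embeddings express weakening, exchange and renaming. A \emph{judgment} is a set $\JJ$ of pairs $(\Phi,e)$ with $e$ over $\Phi$. It is \emph{structural} if $(\Phi,e)\in\JJ$ implies $(\Psi,e[\theta])\in\JJ$ for every embedding $\theta$. It \emph{admits strengthening} if the converse implication holds. A closed term $J:\Exp\to\U_0$ \emph{defines} $\JJ$ if
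\[
(\Phi,e)\in\JJ\iff J\enc e\text{ is inhabited in }\enc\Phi.
\]

The variables \emph{needed} by $e$ are its free variables, together with those needed by their sorts. We show that a program can recover them, although it has no access to the context. Let $\Var=\Sigma A{:}\Exp.\,\Nm\,\dn A$. Represent a list as a length, coded in $\T$, together with an iterated product. Fix a de Bruijn coding of expressions and contexts by closed trees.

\begin{lem}[Quotation]\label{lem:quote}
There are closed terms $\cst{vars}:\Exp\to\cst{List}\,\Var$, $\cst{quote}:\Exp\to\T$ and $\cst{eval}:\T\to\cst{List}\,\Var\to\Exp$ with the following properties, for $e$ over $\Phi$.
\begin{enumerate}
\item $\cst{vars}\enc e$ lists the variables needed by $e$, in an order that makes them a context $\Phi_e$.
\item $\cst{quote}\enc e$ is convertible to the code of $(\Phi_e,e)$.
\item If $k$ codes an expression $e'$ over $\Phi_e$, then $\cst{eval}\,k\,(\cst{vars}\enc e)\equiv\enc{e'}$.
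\end{enumerate}
\end{lem}
\begin{proof}
For $v,w:\Var$, let $v\approx w$ be $\cst{eq}$ applied to their names. The implication $\Id\,\T\,(v\approx w)\,\leaf\to\Id\,\Var\,v\,w$ is provable, as follows. For $v=((k,u),x)$ and $w=((l,u'),y)$, the constant $\cst{eqE}$ equates $(\dn(k,u),x)$ with $(\dn(l,u'),y)$. Project to $k=l$ and substitute. By $\cst K$, equal pairs with the same first component have equal second components. This gives $u=u'$ and, after substituting, $x=y$.

Next we define $\cst{strip}:(\NEW as\Var)\to\cst{List}\,\Var$. Given $m$, apply $\cst{out}$ twice to
\[
\ab a\ab b(m@a\approx m@b,\ \refl)\ :\ \NEW as\NEW bs\Sigma t{:}\T.\,\Id\,\T\,(m@a\approx m@b)\,t,
\]
and inspect the resulting $t$. If it is $\leaf$, the implication above supplies the proof required by $\cst{nu}$, and we return the constant value of $m$ as a singleton list. Otherwise we return the empty list. Thus $\cst{strip}$ discards the bound variable and keeps any variable of the outer context. Using $\cst{out}$ for the length and recursion on it, extend $\cst{strip}$ componentwise to abstractions of lists.

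Now recurse on $\Exp$. For $\cst{nil}$ and $\cst{cons}$, concatenate the recursive results. For $\cst{var}\,A\,x$, append $(A,x)$ to the list for $A$. For $\cst{bind}\,A\,m$, follow the list for $A$ by the stripped list for the body. By induction, this lists exactly the needed variables, each first occurring after those needed by its sort. Deleting repetitions with $\approx$ gives $\cst{vars}$.

A second recursion on $\Exp$ computes the code of an expression relative to a list of variables. A variable is located with $\approx$. Under a binder, the list is extended by the bound name, and the code of the body is extracted with $\cst{pure}$. Coding $e$ and the successive sorts in $\cst{vars}\enc e$ gives $\cst{quote}$. Finally, $\cst{eval}$ recurses on the code. It looks variables up in the list, and extends the list by a newly bound name at each use of $\cst{bind}$.
\end{proof}

\begin{thm}[Expressive completeness]\label{thm:complete}
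\begin{enumerate}
\item A judgment is definable if and only if it is recursively enumerable and structural. If it also admits strengthening, $J$ can be chosen so that $\Tm(\enc\Phi,J\enc e)$ has at most one member, and $\SB{J\enc e}\rho$ has the same number of members for every $\rho\models\enc\Phi$.
\item Let $f(\Phi,e)$ be a primitive recursive operation that returns an expression over $\Phi$ and commutes with embeddings. Then there is a closed term $F:\Exp\to\Exp$ with $F\enc e\equiv\enc{f(\Phi,e)}$ for all $\Phi$ and all $e$ over $\Phi$.
\end{enumerate}
\end{thm}
\begin{proof}
Every primitive recursive function on closed trees is computed by a term built from $\cst{rec}$. The inclusion $\Phi_e\to\Phi$ is an embedding, so in (2) we have $f(\Phi,e)=f(\Phi_e,e)$. Let $\hat f$ compute $f$ on codes, and put $F\,A=\cst{eval}\,(\hat f(\cst{quote}\,A))\,(\cst{vars}\,A)$.

For (1), first let $\JJ$ be recursively enumerable and structural, and let it admit strengthening. Choose a primitive recursive $\chi$ such that $\chi\,n\,k=\leaf$ for exactly one tree $n$ if $k$ codes a member of $\JJ$, and for no $n$ otherwise. Put
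\[
J\,A=\Sigma n{:}\T.\,\Id\,\T\,(\chi\,n\,(\cst{quote}\,A))\,\leaf.
\]
Since $(\Phi,e)\in\JJ$ if and only if $(\Phi_e,e)\in\JJ$, the claims follow from Lemma~\ref{lem:quote} and Theorems~\ref{thm:can} and~\ref{thm:sound}.

Without strengthening, let $\JJ'=\{(\Phi,e\cdot e')\mid(\Phi_{e\cdot e'},e)\in\JJ\}$. An embedding restricts to an isomorphism between the contexts of needed variables. So $\JJ'$ is structural and admits strengthening. It is also recursively enumerable, and is therefore defined by some $J'$. Put $J\,A=\Sigma B{:}\Exp.\,J'(\cst{cons}\,A\,B)$. By Theorem~\ref{thm:enc}, $J\enc e$ is inhabited in $\enc\Phi$ exactly when $(\Phi_{e\cdot e'},e)\in\JJ$ for some $e'$ over $\Phi$. This implies $(\Phi,e)\in\JJ$, because $\JJ$ is structural. For the converse, take an $e'$ that mentions every variable of $\Phi$.

Finally, a definable judgment is recursively enumerable by Theorem~\ref{thm:dec}. It is structural by Lemma~\ref{lem:subst}, once we know that an embedding $\theta$ is a morphism from $\Gamma=\enc\Phi$ to $\Delta=\enc\Psi$. Condition (i) is clear. We prove (ii) by induction on the position of $z$. If $z\in\Gamma/a$, then $z\ne a$, and the sort of $z$ reduces to a term over earlier members of $\Gamma/a$. So $\theta z\ne\theta a$, and by induction the sort of $\theta z$ reduces to a term over $\Delta/\theta a$. Hence $\theta z\in\Delta/\theta a$.
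\end{proof}

For example, capture-avoiding substitution is definable by (2), as the operation that takes $([x{:}e]e_1)\cdot e_2$ to $e_1[e_2/x]$. Inequality up to $\alpha$-equivalence is definable by (1).

\subsection{Representing LF}

We use the following facts about LF~\cite{hhp,hp}. Typing is decidable and admits weakening, permutation and strengthening. The canonical objects of a canonical type $\Pi x{:}B.C$ are the terms $\lambda x{:}B.N$ with $N$ a canonical object of type $C$.

\begin{cor}[LF]\label{cor:lf}
For every LF signature in canonical form there is a closed term $\cst{Obj}:\Exp\to\U_0$ with the following property. Let $\Phi$ be a valid LF context and $A$ a type in it, both canonical, and let $\rho\models\enc\Phi$. The encoding induces bijections between
\begin{enumerate}
\item the canonical objects of type $A$ in $\Phi$;
\item $\Tm(\enc\Phi,\cst{Obj}\enc A)$;
\item the members of $\SB{\cst{Obj}\enc A}\rho$ supported by the range of $\rho$.
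\end{enumerate}
If $A=\Pi x{:}B.C$, the same holds with $\NEW x{\dn\enc B}\cst{Obj}\enc C$ in place of $\cst{Obj}\enc A$, and $\lambda$-abstraction corresponds to name abstraction.
\end{cor}
\begin{proof}
Let $(\Phi,M\cdot A)\in\JJ$ when $\Phi_{M\cdot A}$ is a valid canonical LF context in which $M$ is a canonical object of the canonical type $A$. By permutation, the order of this context is irrelevant. So $\JJ$ is decidable and structural, and it admits strengthening. For valid canonical $\Phi$, weakening and strengthening in LF show that $\JJ$ says exactly that $M$ is a canonical object of type $A$ in $\Phi$.

Take $J$ with unique proofs from Theorem~\ref{thm:complete}, and put $\cst{Obj}\,A=\Sigma M{:}\Exp.\,J(\cst{cons}\,M\,A)$. Theorem~\ref{thm:enc} gives the bijections. For the last claim, apply them to $C$ in $\Phi,x{:}B$, and use Theorem~\ref{thm:can} and Lemma~\ref{lem:abs}(2).
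\end{proof}

\section{Extensions and examples}\label{sec:ex}

Theorem~\ref{thm:complete} proceeds by coding. A judgment presented by inference rules has a direct representation, with rule induction.

Let $I:\U_0$ be closed. Consider finitely many rules for a family $D:I\to\U_0$, each of the form
\[
r:\Pi p{:}P_r.\ (\NEW{\vec a}{\vec s}D\,i_1)\to(\NEW{\vec b}{\vec t}D\,i_2)\to D\,i_0,
\]
where either premise may be absent. Here $P_r:\U_0$ is closed. The sorts and indices are well-typed terms that do not mention $D$, but may mention $p$ and the names in scope. A \emph{derivation} of $i$ in a name context $\Gamma$ consists of a rule $r$, a parameter $p\in\Tm(\Gamma,P_r)$ with $i_0\equiv i$, and derivations of $i_1$ in $\Gamma\#\vec a{:}\vec s$ and of $i_2$ in $\Gamma\#\vec b{:}\vec t$.

\begin{prop}[Rule induction]\label{prop:rules}
A family $D$ with these constructors is definable, together with its induction principle. For a motive $Q$, a premise $d:\NEW{\vec a}{\vec s}D\,i_1$ has the induction hypothesis $\NEW{\vec a}{\vec s}Q\,i_1\,(d@\vec a)$. In a name context, $\Tm(\Gamma,D\,i)$ is in bijection with the finite derivations of $i$.
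\end{prop}
\begin{proof}
Label the rules by distinct closed trees. By recursion on $\T$, define
\[
D_{\node\,r\,k\,l}\,i=\Sigma p{:}P_r.\ \Id\,I\,i_0\,i\times(\NEW{\vec a}{\vec s}D_k\,i_1)\times(\NEW{\vec b}{\vec t}D_l\,i_2).
\]
For an absent premise, omit its factor and require its subtree to be $\leaf$. Use $\mathbf 0$ at all other trees, and put $D\,i=\Sigma k{:}\T.\,D_k\,i$. The constructors extract the shapes of their premises by applying $\cst{out}$ once for each binder, innermost first.

The induction principle is proved by $\cst{rec}$ on the shape, after eliminating the equation with $\cst J$. Given $n:\NEW{\vec a}{\vec s}D_k\,i_1$, use the premise $\ab{\vec a}(k,n@\vec a)$. The constructor then computes to the given element with $\ab{\vec a}n@\vec a$ in place of $n$, and iterated $\cst{ext}$ identifies the two. The bijection follows from Theorem~\ref{thm:can} by induction on the shape.
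\end{proof}

To obtain the example of the introduction, represent formulas in $\Exp$, and put $\iota=\dn\cst{nil}$ and $\hs\phi=(\leaf,(\Exp,\phi))$. Then $\cst{hyp}$, $\cst{impI}$ and $\cst{allI}$ are rules of the above form. So is the assignment rule of dynamic logic, which led Cheney to consider dependent name types:
\[
\cst{assignI}:(\NEW y\iota\NEW h{\hs{y=t}}\pf(P@y))\to\pf([x:=t]\,P\{x\}).
\]
Its parameters are $x:\Nm\,\iota$, $t:\Exp$ and $P:\NEW y\iota\Exp$. The formula $P\{x\}$ is obtained with the substitution function of Theorem~\ref{thm:complete}(2). The sort of $h$ depends on the name bound just before it. The freshness conditions on $y$ and the discharge of $h$ are both expressed by $\new$.

\section{Comparison with related systems}\label{sec:comp}

\subsection{Ordinary nominal sets}

Cheney expects equivariance to break the connection between hypotheses and conclusions~\cite[\S6.2]{cheney}. In ordinary nominal sets it does. Let $\psi(a)=\hs{\cst{var}\,\cst{nil}\,a}$. If $\iota$ were an ordinary sort of atoms and $h\in\Nm\,\psi(a)$, then $(a\ b)\cdot h$ would be a member of $\Nm\,\psi(b)$ supported by the atoms of $a$, $b$ and $h$. It would thus be a hypothesis about $b$ that the context never declared.

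Our model keeps equivariance as a principle about propositions, but it has no swapping operation. Write $\neg A$ for $A\to\mathbf 0$.

\begin{prop}
In the model, $\Pi P{:}\Nm\,\iota\to\U_0.\,\NEW a\iota\NEW b\iota\neg P\,a\to\neg P\,b$ has an equivariant element, whereas $\NEW a\iota\NEW b\iota\Nm\,\psi(a)\to\Nm\,\psi(b)$ is empty.
\end{prop}
\begin{proof}
Some permutation that fixes $P$ sends $a$ to $b$. So $P\,a$ is empty if and only if $P\,b$ is, and the first type is a singleton.

Suppose that $m$ belongs to the second type, with support $C$. Choose distinct $a,b\in\At_\iota\setminus C$, and $h$ of sort $\psi(a)$. The atom $m(a)(b)(h)$ has sort $\psi(b)$. It is supported by the closed set $C\cup\{a,b,h\}$, and so belongs to that set. It is none of $a,b,h$, which have other sorts. Nor is it in $C$, because $C$ is closed and omits $b$.
\end{proof}

\subsection{LF}

Relations represented directly in LF are closed under identifying variables, which is why inequality of variables needs an indirect encoding~\cite[\S7.1]{cheney}. By Theorem~\ref{thm:complete}, \DN{} imposes only closure under embeddings. In \DN, the type former $\new$ expresses derivability from a hypothesis. The type former $\Pi$ allows case analysis, so a closed term of type $\Pi A.\,J\,A\to J'A$ witnesses a rule that is admissible in every object context. This is a dependently typed form of the distinction drawn in~\cite{lzh}.

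\subsection{Nominal System T}

Pitts's Nominal System T~\cite{nst} has a total restriction operator that is pushed through pairs. Cheney shows that this rule is hard to type at $\Sigma$-types~\cite[\S7.3]{cheney}. Our $\cst{nu}$ applies at all types, including $\Sigma$-types and universes, but it requires a proof and reduces only once the name has disappeared. It is never pushed through a constructor. By Theorem~\ref{thm:can}, it creates no exotic names.

The two functions that Cheney gives as undefinable in \DNTT{} are definable here. The map $(\NEW as\T)\to\T$, on trees in place of numbers, is given by $\cst{pure}$. The partial map from abstracted names to names is given by $\cst{case}$, or by the construction of $\cst{strip}$.

\section{Conclusions}\label{sec:concl}

Name types can depend on arbitrary small data, including other names. Supports must then be closed under sorts, context restriction must be computed up to conversion, and swapping must be given up as an operation. With these changes there is a permutation model and a type theory with decidable type checking. Hypothetical judgments become inductive definitions, and LF's binders are represented by name abstraction.

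We have not treated strong normalization, definitional $\eta$-rules, or sorts in higher universes. It also remains to be seen how much of Corollary~\ref{cor:lf} can be proved inside \DN, and whether object-level substitution can be given useful definitional laws.

\end{document}
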